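# Deterministic Mechanisms for 2-Facility Location on Networks: Characterization and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic strategyproof mechanisms without money that place two facilities for $n$ agents, each of whom pays her distance to the nearer facility. Fotakis and Tzamos proved that on the real line, for $n\ge5$, such a mechanism with a bounded approximation ratio either has a dictator or selects the two extreme locations.

We extend their theorem to all *networks*, that is, connected metric graphs with finitely many edges. We also replace the bounded ratio by a strictly weaker requirement: the cost tends to zero along every sequence of instances converging to an instance with at most two locations. On a path, bounded or not, the dichotomy then holds for all $n\ge4$. For $n\ge3$, on a cycle there is always a dictator, and on any network other than a path or a cycle no such mechanism exists. Consequently, the best deterministic approximation ratio for the total cost on a cycle is exactly $n-1$.

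We also prove that the dichotomy on the line is stable. Suppose that $n\ge4$, that no agent can gain more than $\varepsilon$ by lying, and that the total cost is at most $\rho$ times the optimum plus $\varepsilon$. Then either one fixed agent is always within distance $C\varepsilon$ of a facility, or both extreme agents always are. Here $C$ depends only on $n$ and $\rho$. Finally, we give an infinite-dimensional geodesic space with a deterministic strategyproof $(n-1)$-approximation, so our impossibility result does not extend to all geodesic spaces.

## 1 Introduction

In a *2-Facility Location game*, $n$ agents report points of a metric space, and a mechanism opens two facilities in that space. Each agent wants a facility near her true location, and the designer wants a small *social cost*, the sum of these distances. Payments are not available. The mechanism must be *strategyproof*, meaning that a false report never helps the agent who makes it. We ask how the shape of the space determines the deterministic mechanisms that are both strategyproof and reasonably efficient.

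**Previous Work.** For one facility, Moulin [11] characterized the strategyproof mechanisms on the line. Schummer and Vohra [13] treated all networks: onto strategyproof mechanisms are of median type on trees, whereas a cycle forces a form of dictatorship.

For two facilities on the line, Procaccia and Tennenholtz [12] showed that Two-Extremes, which selects the leftmost and the rightmost report, is strategyproof with approximation ratio $n-2$. Lu, Sun, Wang, and Zhu [8] proved a lower bound of $(n-1)/2$ for deterministic mechanisms, and gave a deterministic strategyproof mechanism with ratio $n-1$ on the circle. They asked whether a bounded ratio is possible in other metric spaces.

The closest work is that of Fotakis and Tzamos [5]. They proved that on the real line, for $n\ge5$, every deterministic strategyproof mechanism with a bounded ratio is Two-Extremes or has a *dictator*, an agent who always receives a facility at her location. They also excluded a bounded ratio on a star of three infinite half-lines. Lu, Luo, and Zhang [7] later restricted the position of the second facility in the dictatorial case on the line, and found new mechanisms of that kind.

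**Motivation and Contribution.** The proof in [5] relies on three assumptions: the line is unbounded, the approximation guarantee is multiplicative, and strategyproofness is exact. We relax each of them.

Our main result, Theorem 3.1, covers every network. Besides strategyproofness, it assumes only *robust unanimity*: the cost vanishes as the instance approaches one with at most two locations. On a path with $n\ge4$ agents, such a mechanism has a dictator or selects the two extremes. With $n\ge3$ agents, it has a dictator on a cycle, and it cannot exist on any network that is neither a path nor a cycle. This answers the question of [8] for networks, and shows that their mechanism for the circle is exactly optimal (Corollary 3.2).

Our second result, Theorem 3.3, allows an additive error $\varepsilon$ in both the incentive constraints and the approximation guarantee. On the line, for $n\ge4$, the dichotomy survives with error $C(n,\rho)\,\varepsilon$, where $\rho$ is the multiplicative part of the guarantee. The error does not grow with the diameter of the instance. The constant comes from a compactness argument and is not explicit. In Section 7 we give a geodesic space, other than a path or a cycle, in which ratio $n-1$ is achievable.

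We use image sets and their holes as in [8]. From [5] we take the progression from three agents to general instances, the thresholds for two nearby agents, the step of moving the third agent onto a threshold, and the transfer of agents between coalitions.

The key step of [5] sends an agent far away to show that thresholds take only extreme values. This is not possible on a bounded network. On the circle the conclusion even fails, since the mechanism of [8] has a threshold opposite the dictator. We instead consider the points at which a middle agent is guaranteed a facility. For different agents these sets are closed and disjoint, and their union is empty or everything. Connectedness then singles out one agent. The other new steps are an argument with four coalitions (Lemma 5.2) and a way of amplifying additive errors (Lemma 6.1).

**Other Related Work.** Alon et al. [1] study approximation for one facility on networks, and Dokow et al. [4] consider discrete lines and cycles. Miyagawa [10] studies two facilities under a solidarity axiom. Fullerton, Hu, and Plaxton [6] relax strategyproofness multiplicatively, and observe that the linear lower bound of [8] persists. Randomization allows constant ratios: see [8, 9] for two facilities and [2] for three facilities on the line.

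## 2 Notation, Definitions, and Preliminaries

**Networks.** A *network* $X$ is a connected metric graph with a finite, positive number of edges, each a segment or a half-line. Agents and facilities may lie anywhere on the edges, and $d$ is the shortest-path distance. Every small ball around a point $p$ is a star with center $p$. If this star has at least three branches, $p$ is a *branch point*. A network without branch points is a *path* (a segment, a half-line, or the line) or a *cycle*.

An *arc* $\Gamma\subseteq X$ is the image of a nondegenerate real interval under a locally isometric map that is a homeomorphism onto its image. We identify $\Gamma$ with the interval, so that left and right have a meaning on it. Its ends $\alpha<\beta$ may be infinite and need not belong to it. We write $\Gamma^\circ=(\alpha,\beta)$.

**Mechanisms.** Let $N=\{1,\dots,n\}$ with $n\ge3$. A mechanism $F$, always deterministic, maps each *instance* $x\in X^n$ to a set $F(x)$ of one or two points. Agent $i$ has cost $d(x_i,F(x))$, and is *covered* if $x_i\in F(x)$. A *dictator* is an agent who is covered in every instance.

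The social cost is $\mathrm{SC}(x)=\sum_i d(x_i,F(x))$, and $\mathrm{OPT}(x)$ is the infimum of this sum over all pairs of facilities. The mechanism has *ratio* $\rho$ if $\mathrm{SC}\le\rho\,\mathrm{OPT}$ on all instances.

**Admissible Mechanisms.** $F$ is *strategyproof* if $d(x_i,F(x))\le d(x_i,F(y,x_{-i}))$ for all $x,i,y$. It is *robustly unanimous* if $\mathrm{SC}(x^m)\to0$ whenever $x^m$ converges to an instance with at most two distinct locations. In particular, all agents are covered in such an instance. We call $F$ *admissible* if it has both properties. A bounded ratio implies robust unanimity, because $\mathrm{OPT}$ is continuous.

**Blocks and Image Sets.** A *block* is a nonempty set $S$ of agents with a common location $y$. We write $F(y,x_{-S})$ for the outcome. Its *image set* $I_S(x_{-S})$ is the union of the outcomes $F(z_S,x_{-S})$ over all joint reports $z_S$.

A *hole* of a closed set $I$ in an arc $\Gamma$ is a component of $\Gamma\setminus I$. By an *endpoint* of a hole we always mean one that lies in $\Gamma$, and hence in $I$. A hole has a right endpoint whenever $I$ meets $\Gamma$ to its right.

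### 2.1 Useful Properties

The first proposition is standard; see [8].

**Proposition 2.1.** *Let $F$ be strategyproof.*

*(a) A block cannot gain by a joint misreport.*

*(b) If $f\in F(x)$ and some agents move to $f$, then $f$ remains a facility.*

*(c) The set $I=I_S(x_{-S})$ is closed, and the cost of block $S$ at $y$ is $d(y,I)$.*

*(d) If $f$ is an endpoint of a hole of $I$, then $f\in F(y,x_{-S})$ for all $y$ in the hole close enough to $f$.*

*Proof.* Change the reports of $S$ to $y$ one at a time. The distance from $y$ to the outcome never increases. This gives (a), (b), and the formula in (c). The formula shows that $S$ is covered at each point of the closure of $I$, so $I$ is closed. In (d), a small ball around $f$ is a star, and the branch containing $y$ lies in the hole. So $f$ is the unique nearest point of $I$ when $y$ is close to $f$. ∎

By (a), an admissible mechanism induces an admissible 3-agent mechanism on any partition of $N$ into three blocks.

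**Proposition 2.2 (Separation).** *Let $F$ be admissible, $a\ne p$, and $0<\eta<d(a,p)/2$. There is $\delta\in(0,\eta)$ with the following property. If every agent is within $\delta$ of $a$ or of $p$, and both cases occur, then one facility is within $\eta$ of $a$ and the other is within $\eta$ of $p$.*

*Proof.* Apply robust unanimity to each of the finitely many ways of dividing the agents between $a$ and $p$. ∎

In such an instance, two agents at distinct locations near $p$ cannot both be covered. We use this repeatedly and refer to it as *separation*.

## 3 Strategyproof Mechanisms on Networks: Outline

**Theorem 3.1.** *Let $F$ be an admissible mechanism for $n\ge3$ agents on a network $X$.*

*(a) $X$ is a path or a cycle.*

*(b) If $X$ is a cycle, then $F$ has a unique dictator.*

*(c) If $X$ is a path and $n\ge4$, then either $F$ has a unique dictator, or $\min x,\max x\in F(x)$ for every instance $x$.*

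Part (c) fails for $n=3$, by the Combined mechanism of [5]. It also fails if we only require zero cost on instances with at most two locations, as shown by the rule that selects the two leftmost distinct reports [10].

Admissibility does not imply a bounded ratio, even on the line. Consider this variant of the dictatorial mechanism of [5, 8]. Put $u=x_1-\min x$ and $v=\max x-x_1$. Open one facility at $x_1$. Open the other at $x_1+\max\{v,2u^2\}$ if $v\ge u^2$, and at $x_1-\max\{u,2\sqrt v\}$ otherwise.

An agent on the chosen side gets the nearest point on that side that she can obtain. An agent on the other side can only obtain points on her side that are at least twice as far from $x_1$ as she is. So the rule is strategyproof, and robust unanimity follows from the formulas. With one agent at $x_1-t$, one at $x_1+t^2-1$, and the rest at $x_1$, its ratio is at least $(t^2-1)/t$ for every $t>1$.

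**Corollary 3.2.** *For $n\ge3$, the best ratio of a strategyproof mechanism is exactly $n-1$ on a cycle, and no bounded ratio is possible on a network with a branch point. For $n\ge4$, the best ratio on a path is $n-2$, and every strategyproof mechanism with a ratio below $n-1$ always covers both extremes.*

*Proof.* The upper bounds are those of [8] and [12] stated in the introduction. A mechanism that covers both extremes has ratio at least $n-2$: place one agent at each extreme, and the other $n-2$ at one point close to an extreme. By Theorem 3.1, it remains to show that an admissible mechanism with a dictator has ratio at least $n-1$.

Take coordinates $(-2R,2R)$ on a short piece of an edge. Put the dictator at $0$ and $n-2$ agents at $-u$, and let $I$ be the image set of the remaining agent $k$. For small $u>0$, separation with $k$ at $R/2$ shows that $I$ meets $(0,R)$. Separation also shows that $k$ is not covered just to the right of $0$. So $I$ has a hole $(0,h)$ with $h<R$.

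If $k$ is at $v\in(h/2,h)$, the outcome is $\{0,h\}$, while $\mathrm{OPT}\le\min\{u,v\}$. Letting $v\downarrow h/2$, the ratio is at least
$$\frac{(n-2)u+h/2}{\min\{u,h/2\}}\ \ge\ n-1.\qquad∎$$

For stability, call $F$ a *$(\rho,\varepsilon)$-mechanism* if no agent can lower her cost by more than $\varepsilon$ by lying, and $\mathrm{SC}\le\rho\,\mathrm{OPT}+\varepsilon$ on all instances.

We call the alternatives in Theorem 3.1 *types*. A path or a cycle has one type for each agent $j$, and the *error* of this type at $x$ is the cost of $j$. A path also has the type $\mathsf E$, whose error is the larger of the costs of the leftmost and the rightmost agent. Other networks have no types.

**Theorem 3.3.** *Let $n\ge4$ and $\rho\ge1$.*

*(a) For every network $X$, bounded set $W\subseteq X$, and $\eta>0$, there is $\varepsilon>0$ such that each $(\rho,\varepsilon)$-mechanism on $X$ has a type with error at most $\eta$ on $W^n$. In particular, if $X$ has a branch point, there is no $(\rho,\varepsilon)$-mechanism for small $\varepsilon$.*

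*(b) There is $C=C(n,\rho)$ such that, for every $\varepsilon\ge0$, each $(\rho,\varepsilon)$-mechanism on the real line has a type with error at most $C\varepsilon$ on all instances.*

The linear dependence on $\varepsilon$ is necessary. Shifting both facilities of Two-Extremes by $\varepsilon/n$ gives an $(n-2,\varepsilon)$-mechanism for which every type has error $\varepsilon/n$ when all agents coincide.

The theorem also applies to discrete spaces. Suppose every point of $X$ is within $\delta$ of a subset $Y$. By rounding the reports, a strategyproof mechanism on $Y$ with ratio $\rho$ becomes a $(\rho,3\rho n\delta)$-mechanism on $X$. So on the integers, the dichotomy holds up to a distance depending only on $n$ and $\rho$.

Both theorems rest on the following result for three agents on an arc $\Gamma$. The facilities may lie anywhere in $X$. An instance on $\Gamma$ has *order* $(i,j,k)$ if $x_i<x_j<x_k$. An order is *central* if its middle agent is covered in every instance on $\Gamma$ with that order.

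**Theorem 3.4.** *Let $F$ be admissible for three agents on a network, and let $\Gamma$ be an arc.*

*(a) All central orders have the same middle agent. If there is a central order, we call this agent the* leader *of $\Gamma$.*

*(b) Suppose $(i,j,k)$ is not central, and let $a\in\Gamma^\circ$. For every $z>a$ close enough to $a$, agent $k$ is covered whenever $a=x_i<x_j<x_k=z$. The mirror statement holds for $i$.*

*(c) In instances with three distinct locations on $\Gamma$, the leader is covered whenever she is leftmost or rightmost. If there is no leader, both extreme agents are covered.*

*(d) Every subarc of $\Gamma$ has the same central orders as $\Gamma$.*

The leader corresponds to the partial dictator of [5].

## 4 Three Agents on an Arc: The Proof of Theorem 3.4

### 4.1 Thresholds

The first lemma is a local form of Moulin's theorem [11]. It generalizes the threshold lemmas of [5], and the first step of its proof follows [13]. We state it for blocks, because we need it again in Section 5.

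**Lemma 4.1.** *Let $F$ be strategyproof, let $j,k$ be disjoint blocks, and fix all other reports. Write $F(y,z)$ for the outcome with $j$ at $y$ and $k$ at $z$. Let $J$ be an arc. Suppose that each $p\in J$ has a neighborhood $U$ in $X$ and a number $R>0$ such that, for all $y,z\in U$,*
$$y\in F(y,y),\quad\text{and}\quad F(y,z)\text{ has a facility at distance at least }R\text{ from }p.\tag{H}$$
*Then there is $r\in[\inf J,\sup J]$ such that, for $y<z$ in $J$:*

*(i) if $z\le r$, then $k$ is covered;*

*(ii) if $y\ge r$, then $j$ is covered;*

*(iii) if $y<r<z$ and both $y,z$ are close enough to $r$, then $r\in F(y,z)$.*

*Proof.* Fix $p\in J$. Shrink $R$ and $U$ so that the open ball $B(p,R)$ is a star, $U$ is an open ball around $p$ of radius at most $R/10$, and $V=U\cap J$ is an interval. For $y,z\in U$, each block has cost at most $d(y,z)$, since it can report the other's location. So both are served by the only facility $f(y,z)$ in $B(p,R)$.

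We claim that $f=f(y,z)$ lies on the segment $[y,z]$. Since $f$ is within $d(y,z)$ of both points, the only alternative is that $y,z,f$ lie on three different open branches. In that case take $y'\in U$ strictly between $p$ and $f$, and let $f'=f(y',z)$. Strategyproofness gives
$$d(y',f')\le d(y',f),\qquad d(y,f')\ge d(y,f)=d(y,y')+d(y',f).$$
These inequalities force $f'=f$. Then $k$ has cost greater than $d(z,y')$, a contradiction.

Call $q\in J$ a *$j$-point* if $q<\sup J$ and $q\in F(q,z)$ for all $z>q$ close to $q$. Call it a *$k$-point* if $q>\inf J$ and $q\in F(y,q)$ for all $y<q$ close to $q$. By Proposition 2.1(d) and (b), the left endpoint of a hole in $J$ of any $I_k(y)$ is a $j$-point. Likewise, the right endpoint of a hole in $J$ of any $I_j(z)$ is a $k$-point.

We show that no $k$-point lies to the right of a $j$-point. Let $q\in V$ be a $j$-point. Then $I_k(q)$ has a hole with left endpoint $q$. If this hole had a right endpoint $e\in V$, a point $z$ just left of $e$ would give $f(q,z)=e\notin[q,z]$. So the hole contains every $z>q$ in $V$, and $f(q,z)=q$ for all these $z$.

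Hence $I_j(z)$ contains $q$ and $z$. It has no hole between them, because a left endpoint $e$ of such a hole would give $f(y,z)=e\notin[y,z]$ for $y$ just right of $e$. Thus $f(y,z)=y$ whenever $q\le y<z$ in $V$. So a point of $V$ to the right of $q$ is not a $k$-point, and it is a $j$-point unless it equals $\sup J$. Covering $[q,q']$ by finitely many intervals $V$ extends this to every $q'>q$ in $J$.

Let $r$ be the infimum of the $j$-points, or $\sup J$ if there are none. There is no $j$-point below $r$ and no $k$-point above $r$.

If $k$ is not covered at $(y,z)$, then since $y\in I_k(y)$, there is a $j$-point in $[y,z)$. This proves (i). If $j$ is not covered, there is likewise a $k$-point in $(y,z]$, which proves (ii). For (iii), let $f=f(y,z)\in[y,z]$. If $f>r$, then $f$ is the right endpoint of the hole of $I_j(z)$ containing $y$, so it is a $k$-point. If $f<r$, it is similarly a $j$-point. Both are impossible. ∎

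For the rest of this section, $F$ is admissible for three agents. With one agent fixed outside $J$, condition (H) follows from robust unanimity and separation.

Let $\sigma=(i,j,k)$. For $a\in\Gamma$ with $a<\beta$, fix $i$ at $a$ and apply the lemma to $j,k$ on the part of $\Gamma$ to the right of $a$. This gives a threshold $r_\sigma(a)\in[a,\beta]$. For $b\in\Gamma$ with $b>\alpha$, fix $k$ at $b$ and apply it to $i,j$ to the left of $b$. This gives $\ell_\sigma(b)\in[\alpha,b]$. In every instance with order $\sigma$,
$$x_k\le r_\sigma(x_i)\Rightarrow k\text{ is covered},\qquad x_j\ge r_\sigma(x_i)\Rightarrow j\text{ is covered},\tag{1}$$
$$x_i\ge \ell_\sigma(x_k)\Rightarrow i\text{ is covered},\qquad x_j\le \ell_\sigma(x_k)\Rightarrow j\text{ is covered}.\tag{2}$$

### 4.2 Points Where the Middle Agent Is Always Covered

For $\sigma=(i,j,k)$, define
$$T_\sigma=\{t\in\Gamma^\circ:\ j\text{ is covered in every instance on }\Gamma\text{ with }x_i<x_j=t<x_k\}.$$
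This set is closed in $\Gamma^\circ$, because image sets are closed. The order $\sigma$ is central exactly when $T_\sigma=\Gamma^\circ$.

**Lemma 4.2.** *For $t\in\Gamma^\circ$, the following are equivalent: (i) $t\in T_\sigma$; (ii) $r_\sigma(a)\le t$ for all $a<t$; (iii) $\ell_\sigma(b)\ge t$ for all $b>t$. It suffices to verify (ii) or (iii) along a sequence converging to $t$.*

*Proof.* Suppose that (i) holds, or that (ii) holds along a sequence. Fix $b>t$. Then $j$ is covered at $(a,t,b)$ for points $a<t$ arbitrarily close to $t$. By separation, $i$ is not covered when $a$ is close to $t$, so $a<\ell_\sigma(b)$ by (2). This gives (iii). By symmetry, (iii) along a sequence gives (ii). Finally, (ii) gives (i) by (1). ∎

**Lemma 4.3.** *Let $\sigma=(i,j,k)$.*

*(a) If $a<r_\sigma(a)<\beta$, then $r_\sigma(a)\in T_{jik}$. If $r_\sigma(a)=a\in\Gamma^\circ$, then $a\in T_\sigma$.*

*(b) If $\alpha<\ell_\sigma(b)<b$, then $\ell_\sigma(b)\in T_{ikj}$. If $\ell_\sigma(b)=b\in\Gamma^\circ$, then $b\in T_\sigma$.*

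*Proof.* The two parts are mirror images, so we prove (a). Let $r=r_\sigma(a)\in(a,\beta)$. For $y<r<z$ close to $r$, Lemma 4.1(iii) gives a facility at $r$ in the instance $(a,y,z)$. Move $i$ to $r$. The order becomes $(j,i,k)$, and $i$ is covered. Fix $z$ and let $y\uparrow r$. Eventually $j$ is not covered, so $\ell_{jik}(z)\ge r$. Lemma 4.2 gives $r\in T_{jik}$.

If $r_\sigma(a)=a$, then $j$ is covered at $(a,y,b)$ whenever $a<y<b$. For $y$ close to $a$, agent $i$ is not covered. So $\ell_\sigma(b)>a$ for every $b>a$, and Lemma 4.2 applies. ∎

**Lemma 4.4.** *Let $i,j,k$ be at $a<y<z$. Suppose that $k$ is not covered, but $I_k(a,y)$ meets $\Gamma$ to the right of $z$. Then $r_{ikj}(a)>z$ and $r_{jki}(y)>z$.*

*Proof.* The hole containing $z$ has a right endpoint $f$. Put $k$ at a point $z'\in(z,f)$ close to $f$, so that $f$ is a facility. If $j$ moves to $f$, the order becomes $(i,k,j)$, and $k$ is not covered, by separation. So $z'<r_{ikj}(a)$ by (1). Moving $i$ to $f$ instead gives $z'<r_{jki}(y)$. ∎

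**Lemma 4.5.** *If $\sigma$ and $\tau$ have different middle agents, then $T_\sigma\cap T_\tau=\emptyset$.*

*Proof.* Let $t\in T_{ijk}$. Choose a closed ball $B$ of $X$, of positive radius, that lies in $\Gamma$ to the right of $t$. By separation with $k$ at the center of $B$, there is $a<t$ such that $I_k(a,y)$ meets $B$ for all $y\in(a,t)$.

Keep $a$ fixed, and choose $y<t<z$ close to $t$. Since $y<t\le\ell_{ijk}(z)$, agent $j$ is covered at $(a,y,z)$. By separation, $k$ is not. Lemma 4.4 gives $r_{ikj}(a)>t$ and $r_{jki}(y)>t$. By Lemma 4.2, $t$ belongs to neither $T_{ikj}$ nor $T_{jki}$. The mirror argument excludes the two orders with middle agent $i$. ∎

### 4.3 The Connectedness Argument

**Lemma 4.6.** *Every $T_\sigma$ is empty or equal to $\Gamma^\circ$.*

*Proof.* Let $T=\bigcup_\sigma T_\sigma$, and suppose $t_0\in T$. We claim that
$$T\cap[a,t)\ne\emptyset\quad\text{whenever }t\in T,\ a\in\Gamma^\circ,\ a<t.\tag{3}$$
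Let $t\in T_{ijk}$, so that $r=r_{ijk}(a)\le t$. If $r=a$, then $a\in T$ by Lemma 4.3. Otherwise $r\in T_{jik}$, and $r\ne t$ by Lemma 4.5. This proves (3).

For $a<t_0$ in $\Gamma^\circ$, the compact set $T\cap[a,t_0]$ has a least element, which equals $a$ by (3). The mirror argument handles points to the right of $t_0$. Hence $T=\Gamma^\circ$.

Grouping the orders by middle agent divides the connected set $\Gamma^\circ$ into three disjoint closed sets. So all nonempty $T_\sigma$ have the same middle agent $j$. Now let $t\in T_{ijk}$ and $a<t$ in $\Gamma^\circ$. Since $r_{ijk}(a)\le t$ and $T_{jik}=\emptyset$, Lemma 4.3 gives $r_{ijk}(a)=a$, and thus $a\in T_{ijk}$. Points to the right of $t$ are symmetric. ∎

*Proof of Theorem 3.4.* Part (a) follows from Lemma 4.5. If $\sigma$ is not central, then $T_\sigma=\emptyset$, so $r_\sigma(a)>a$ for all $a\in\Gamma^\circ$ by Lemma 4.3. With (1), this gives (b).

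For (d), a central order remains central on a subarc. For any other order, apply (b) inside the subarc with $x_j$ close to $z$. By separation, the middle agent is not covered.

For (c), by symmetry it suffices to show that $r_{ijk}(a)=\beta$ for all $a$ when neither $i$ nor $j$ is a leader. Then $T_{ijk}=T_{jik}=\emptyset$. By Lemma 4.3, the only case left to exclude is that $a=\alpha\in\Gamma$ and $r_{ijk}(\alpha)=\alpha$.

In that case $j$ is covered at $(\alpha,y,b)$ whenever $\alpha<y<b$. Taking $y$ close to $\alpha$ gives $\ell_{ijk}(b)>\alpha$ for $b\in\Gamma^\circ$. By Lemmas 4.3(b) and 4.6, $T_{ikj}=\Gamma^\circ$. Now choose $y$ so close to $\alpha$ that $I_k(\alpha,y)$ meets $\Gamma$ to the right of $y$, as in the proof of Lemma 4.5. For $z$ just right of $y$, agent $k$ is not covered. So $r_{ikj}(\alpha)>z$ by Lemma 4.4, which contradicts $z\in T_{ikj}$. ∎

## 5 From Arcs to Networks: The Proof of Theorem 3.1

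### 5.1 Networks with a Branch Point

By grouping the agents into blocks, we may assume $n=3$. Let $e_1,e_2,e_3$ be three branches of a small star centered at a branch point $o$. Let $\Gamma_{st}$ be the arc that runs along $e_s$ to $o$ and then along $e_t$, with $o$ at coordinate $0$.

The arcs $\Gamma_{12}$ and $\Gamma_{13}$ share the subarc $e_1$. By Theorem 3.4(c) and (d), some agent $i$ is covered whenever she is leftmost on either arc. Let $j,k$ be the other agents.

Fix $b_2\in e_2\setminus\{o\}$ and $b_3\in e_3\setminus\{o\}$, and then put $i$ at a point $a\in e_1\setminus\{o\}$ close to $o$. If one of $j,k$ is at $o$ and the other is at $b_2$ or $b_3$, then $i$ is covered. By separation, the agent at $o$ is not. So $r_{ijk}(a)>0$ on $\Gamma_{12}$ and $r_{ikj}(a)>0$ on $\Gamma_{13}$. By (1), with $i$ at $a$:

- $k$ is covered when $j$ is at $o$ and $k$ is on $e_2$ near $o$;
- $j$ is covered when $k$ is at $o$ and $j$ is on $e_3$ near $o$.

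Keep $i$ at $a$, apply Lemma 4.1 to $j,k$ on $\Gamma_{32}$, and let $r$ be the threshold. If $r\le0$, then $j$ is also covered in the first situation. If $r\ge0$, then $k$ is also covered in the second. Both contradict separation. This proves (a).

### 5.2 Cycles with Three Agents

Let $X$ be a cycle and $n=3$. Orient all arcs $X\setminus\{q\}$ clockwise. Any two of them share a subarc, so they all have the same central orders.

Given three distinct locations, we can make any chosen agent leftmost by a suitable choice of $q$. If there were no leader, Theorem 3.4(c) would therefore cover all three agents, which is impossible. So there is a leader, and by the same argument she is a dictator.

For every $n\ge3$, a dictator is unique by separation: place two supposed dictators close together, and everyone else at another point. This proves (b) for $n=3$.

### 5.3 From Blocks to a Single Agent

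Now let $n\ge4$. Let $\Gamma=X$ if $X$ is a path, and let $\Gamma=X\setminus\{q\}$ if $X$ is a cycle. An ordered partition $(A,B,C)$ of $N$ into three blocks is *central* if this order is central on $\Gamma$ for the induced 3-agent mechanism. On a cycle this does not depend on $q$, and central partitions exist, by Section 5.2.

**Lemma 5.1.** *Transferring agents between the two outer blocks, keeping both nonempty, does not change whether a partition is central.*

*Proof.* Suppose $(A,B,C)$ is not central. By Theorem 3.4(b), there are $a<z$ such that $z$ is a facility at $(a,y,z)$ for all $y\in(a,z)$. It remains a facility when some, but not all, agents of $A$ move to $z$. For $y$ close to $z$, separation shows that $B$ is not covered. So the new partition is not central. Transfers from $C$ to $A$ are symmetric, and every transfer can be reversed. ∎

**Lemma 5.2.** *If there is a central partition, then there is one whose middle block is a single agent.*

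*Proof.* Choose a central $(A,B,C)$ with $|B|$ minimum, and suppose that $B$ splits into nonempty blocks $B_1,B_2$.

Consider the three blocks $A$, $B_1$, $B_2\cup C$. By minimality, $B_1$ is not their leader. If $A$ were their leader, Lemma 5.1 would make $(B,A,C)$ or $(C,A,B)$ central, contrary to Theorem 3.4(a). So $B_2\cup C$ is covered whenever it is rightmost.

Work in a short open subarc $\Gamma_0$ on which $d$ is the difference of coordinates. Fix $A$ at $a$ and $B_1$ at $u>a$. We check (H) for the blocks $B_2,C$ on $J=\Gamma_0\cap(u,\infty)$. Its first condition was just proved.

For the second, let $p\in J$ and $R=(p-u)/2$. When $B_2$ and $C$ are close to $p$, block $A$ can obtain a facility within $R$ of $u$ by reporting $u$. So the facility serving $A$ is within $u-a+R$ of $a$, and hence at distance at least $R$ from $p$.

Let $r$ be the threshold given by Lemma 4.1, and suppose $r>u$. Put $C$ at a point $c\in(u,r)$ close to $u$, and put $B_2$ at $v\in(u,(u+c)/2)$. Then $c$ is a facility. Since $(A,B,C)$ is central, $B_2$ can obtain a facility at $u$ by reporting $u$. So there is also a facility in $[u,2v-u]$, which does not contain $c$. Both facilities now lie in $[u,c]$, contrary to separation.

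Thus $r=u$. So $B_2$ is covered whenever $A,B_1,B_2,C$ lie at points $a<u<v<c$ of $\Gamma_0$. By the mirror argument, $B_1$ is covered in all these instances too. Taking $v$ and $c$ close to $u$ contradicts separation. ∎

### 5.4 General Instances

The last step adapts the corresponding argument of [5].

**Case I: Some partition is central.** By Lemma 5.2, some $(A,\{j\},C)$ is central. Since $N\setminus\{j\}$ has at least three agents, any two ordered splits of it into nonempty parts are linked by single transfers. By Lemma 5.1, every partition with middle block $\{j\}$ is central. Together with Theorem 3.4(c), this shows that $j$ is covered in every instance with three distinct locations in which she is alone at her location.

Suppose $j$ is not covered in some instance $x$. On an arc joining $x_j$ to $I_j(x_{-j})$, take an endpoint $f$ of the hole containing $x_j$. For $y$ in the hole close to $f$, agent $j$ is not covered at $y$, and $f\in F(y,x_{-j})$.

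This instance must have more than two locations, so some agent $k\ne j$ has $x_k\ne f$. Move all agents other than $j,k$ to $f$. The facility at $f$ remains, so for $y$ close to $f$, separation shows that $j$ is not covered. This contradicts the first paragraph. So $j$ is a dictator.

**Case II: No partition is central.** Then $X$ is a path, and both extremes are covered in all instances with at most three locations. We show that the rightmost location is always covered, by induction on the number of distinct locations. The leftmost is symmetric.

Let $x$ have at least four locations. Let $S$ be the set of agents at the rightmost location $z$, let $u$ be the next location, and let $k$ be a leftmost agent. By induction, $u\in I_S(x_{-S})$. If $S$ is not covered, the hole containing $z$ has a left endpoint $f\ge u>x_k$.

Move $S$ to a point $y$ just right of $f$, and then move all agents outside $S\cup\{k\}$ to $f$. In the resulting instance, the three distinct points $x_k,f,y$ are all facilities. This is impossible, and Theorem 3.1 follows. ∎

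## 6 Stability under Additive Errors: The Proof of Theorem 3.3

We distinguish types by a *test instance*. On a segment with coordinates $[0,\lambda]$, put one agent at $0$, one at $\lambda/(4\rho)$, and the rest at $\lambda$. Then $\rho\,\mathrm{OPT}\le\lambda/4$.

For two distinct types, we can choose the first two agents so that the cost of each is at most one of the two errors. For types $j,j'$, use these two agents. For types $j,\mathsf E$, put $j$ second.

### 6.1 Bounded Sets

Suppose (a) fails. Then for each $m$ there is a $(\rho,1/m)$-mechanism $F_m$ for which no type has error at most $\eta$ on $W^n$. All limits below are taken along a fixed nonprincipal ultrafilter on the positive integers.

Consider any maps $s_i^m:X\to X$ with $\lim_m s_i^m(y)=y$ for all $i,y$. Write $s^m(x)=(s_i^m(x_i))_i$. Closed bounded subsets of $X$ are compact, so each of the two facilities of $F_m(s^m(x))$ converges or escapes to infinity. At least one converges, because the costs are bounded. Let $G_s(x)$ be the set of limits in $X$. Then
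$$d\bigl(y_m,F_m(s^m(x))\bigr)\to d(y,G_s(x))\quad\text{whenever }y_m\to y.\tag{4}$$
Passing to the limit in the inequalities for $F_m$ shows that $G_s$ is strategyproof with ratio $\rho$. By Theorem 3.1, it has a type with error zero everywhere.

First let all $s_i^m$ be the identity. Call the limit mechanism $G$, and its type $\tau$. Choose $x^m\in W^n$ at which $F_m$ has $\tau$-error greater than $\eta$, and let $x^*=\lim x^m$.

Now put $s_i^m(x_i^*)=x_i^m$, and $s_i^m(y)=y$ for $y\ne x_i^*$. The mechanisms $G_s$ and $G$ agree on all instances that avoid the points $x_i^*$. If their types differed, take a test instance on a short segment avoiding these points. Its first two agents would both be covered, so the social cost would be at least $3\lambda/4$. This violates the ratio $\rho$.

So $G_s$ has type $\tau$. By (4), the $\tau$-error of $F_m$ at $x^m$ tends to the $\tau$-error of $G_s$ at $x^*$, which is zero. This contradiction proves (a).

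### 6.2 One Type for the Whole Line

For (b), the case $\varepsilon=0$ is Theorem 3.1. Otherwise we rescale so that $\varepsilon=1$. Let $F$ be a $(\rho,1)$-mechanism on the line, and put $\eta=1/(100n\rho)$.

Apply (a) to $[0,1]$, and translate and rescale. We obtain $L=L(n,\rho)\ge4$ such that every closed bounded interval $W$ of length $|W|\ge L$ has a type $\tau(W)$ with error at most $\eta|W|$ on $W^n$.

Suppose $W\subseteq W'$, $|W'|\le2|W|$, and $\tau(W)\ne\tau(W')$. In the test instance on $W$, the first two agents each have a facility within $2\eta|W|$. These facilities are distinct, since $4\eta<1/(4\rho)$. So the remaining agents have cost greater than $|W|/2\ge|W|/4+1$, a contradiction.

Any two intervals can be enlarged to a common one by such steps. Hence there is a single type $\tau$ such that
$$\text{the $\tau$-error at $x$ is at most }\ \eta\max\{\operatorname{diam}x,\,L\}\quad\text{for all }x.\tag{5}$$

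### 6.3 Removing the Dependence on the Diameter

In this subsection, $I_S(x_{-S})$ denotes the closure of the image set. The proof of Proposition 2.1 now gives three facts:

- A block gains at most $n$ by a joint misreport.
- The cost of $S$ at $y$ is between $d(y,I_S)$ and $d(y,I_S)+n$.
- After any agents move to a facility $f$, there is still a facility within $n$ of $f$.

Put $\Lambda=\max\{L,600\rho n^2\}$. The next lemma turns a hole of constant length into a cost proportional to the diameter.

**Lemma 6.1.** *Partition $N$ into nonempty sets $S,Q,\{k\}$. Suppose $I_S(x_{-S})$ has a hole of length at least $\Lambda$ with an endpoint $e$ such that $D=|e-x_k|\ge\Lambda$. Then there is an instance of diameter at most $2D$ in which block $S$ has cost at least $D/(30n\rho)$. In this instance $k$ is at $x_k$. If the hole is to the right (left) of $e$, then $S$ is to the right (left) of both $e$ and $Q$.*

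*Proof.* By symmetry, let the hole be to the left of $e$. Put $w=D/(10n\rho)$, so that $60n\le w\le D/40$. With $S$ at $y=e-10n$, its cost is at most $11n$. So there is a facility $f\in[e,e+n]$. Move $Q$ to $f$, and keep $Q$ and $k$ fixed from now on. Let $I'$ be the new image set of $S$.

If $S$ is anywhere in $[e-w,e]$, the social cost is at most $\rho n(w+n)+1\le D/5$. So one facility is within $D/5$ of $x_k$, and hence at least $4D/5$ from $e$. Consequently, if there is a facility in $[e-2w,e+2w]$, it serves both $S$ and $Q$.

With $S$ at $y$, there is a facility within $n$ of $f$. So $S$ has cost at least $9n$, and $d(y,I')\ge8n$.

Suppose the hole of $I'$ containing $y$ has a left endpoint $l>e-w$. Put $S$ at $y'=l+3n$. Its cost is at most $4n$, and the hole extends at least $13n$ to the right of $y'$. So there is a facility in $[l-n,l]$, and $Q$ has cost at least $f-y'+3n$.

If $Q$ reports $y'$, only two locations remain, so a facility opens within $1$ of $y'$. The cost of $Q$ is then at most $f-y'+1$. This is a gain of at least $3n-1>n$, which is impossible.

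Therefore the hole contains $(e-w,y]$. With $S$ at $e-w/2$, its cost is at least $w/2-10n\ge w/3$. This instance has all the stated properties. ∎

Since $D/(30n\rho)>2\eta D$ and $D\ge L$, the cost in Lemma 6.1 exceeds the bound (5) for that instance. We now treat the two kinds of type.

**Case I: $\tau$ is an agent $j$.** Suppose $j$ has cost greater than $\Lambda+n$ at $x$. Then the hole of $I_j(x_{-j})$ containing $x_j$ has length greater than $2\Lambda$. It is bounded, because $\mathrm{OPT}$, and hence the cost of $j$, stays bounded as $j$ alone moves.

For any $k\ne j$, one endpoint of the hole is at distance at least $\Lambda$ from $x_k$. Lemma 6.1 with $S=\{j\}$ contradicts (5). So the error is always at most $\Lambda+n$.

**Case II: $\tau=\mathsf E$.** Put $C_2=1$ and $C_m=\rho n(C_{m-1}+\Lambda)+n$. We show that the rightmost agents have cost at most $C_m$ in every instance with at most $m$ locations. For $m=2$ this holds because $\mathrm{OPT}=0$.

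Let $x$ have $m\ge3$ locations. Let $S$ be the set of agents at the rightmost location $z$, let $u$ be the next location, and let $k$ be a leftmost agent. If $u-x_k\le C_{m-1}+\Lambda$, then $\mathrm{OPT}\le n(C_{m-1}+\Lambda)$, and the claim follows.

Otherwise, suppose that $S$ has cost greater than $C_m$. Then $I=I_S(x_{-S})$ satisfies $d(z,I)>C_{m-1}+\Lambda$. By induction, $I$ has a point $q$ within $C_{m-1}$ of $u$. Since $q<z+C_{m-1}$, it lies to the left of the hole containing $z$. So this hole has length greater than $\Lambda$ and a left endpoint $e\ge q>x_k+\Lambda$. In the instance given by Lemma 6.1, $S$ is rightmost, which contradicts (5).

The leftmost agents are symmetric. Theorem 3.3(b) follows with $C=C_n$, which is at least $\Lambda+n$. ∎

## 7 A Geodesic Space Beyond Networks with a Bounded Ratio

Let $M$ consist of the measurable subsets of $[0,1]$ modulo null sets, with $d(y,z)=\mu(y\triangle z)$, where $\mu$ is Lebesgue measure. This space is geodesic: the sets $y\triangle\bigl((y\triangle z)\cap[0,t]\bigr)$ trace a shortest path from $y$ to $z$. It contains isometric copies of small stars, and of small $\ell_1$-cubes of every dimension.

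**Proposition 7.1.** *For every $n\ge3$, the mechanism on $M$ that opens facilities at*
$$x_1\qquad\text{and}\qquad x_1\triangle\bigcup_i(x_i\triangle x_1)$$
*is strategyproof and has ratio $n-1$.*

Relative to $x_1$, the second facility is chosen by voting by quota one, in the sense of Barberà, Sonnenschein, and Zhou [3].

*Proof.* Agent 1 is always covered. The map $y\mapsto y\triangle x_1$ is an isometry, so we may assume $x_1=\emptyset$. The second facility is then $g=\bigcup_l x_l$.

For $i\ne1$, let $V=\bigcup_{l\ne i}x_l$. Whatever $i$ reports, the second facility contains $V$, so its distance from $x_i$ is at least $\mu(V\setminus x_i)$. A truthful report attains this bound. She cannot move the first facility, so the mechanism is strategyproof.

For the ratio, take any two facilities, and let $c_l$ be the one assigned to agent $l$. The set $Z=\bigcup_l(x_l\triangle c_l)$ has measure at most the social cost of this solution. Agents assigned to the same facility agree outside $Z$.

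If $c_i=c_1$, then $x_i\subseteq Z$. Otherwise, outside $Z$ every $x_l$ agrees with $\emptyset$ or with $x_i$, so $g\setminus x_i\subseteq Z$. In both cases $i$ has cost at most $\mu(Z)$. Summing over $i\ne1$ gives the ratio. ∎

The same proof gives ratio $n-1$ on the vertices of a Hamming cube of any dimension.

## 8 Discussion and Open Problems

The constant in Theorem 3.3(b) is not explicit, and it would be useful to know whether it can be polynomial in $n$ and $\rho$. We proved an error linear in $\varepsilon$ only on the real line. On cycles and on the other paths we have only the qualitative statement of Theorem 3.3(a).

Proposition 7.1 shows that containing a star does not by itself rule out a bounded ratio. Our argument needs the star to be a whole neighborhood of its center. We do not know a geometric description of all geodesic spaces that have an admissible mechanism.
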